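# Finite termination and exact superlinear rates of a three-term RMIL projection algorithm at well-conditioned vertex solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In its published tests, the three-term RMIL projection algorithm of Li, Wang, Xia and Ma often returns a residual of exactly zero. We ask when this can happen in exact arithmetic. The usual theories of finite termination do not apply, because the solution is a single point at which all multipliers vanish.

Let the solution be the vertex of the nonnegative orthant, and suppose that near it the ratios $F(x)_i/x_i$ stay in a narrow interval determined by the relaxation factor and the line search grid. We prove termination from every feasible starting point, without Lipschitz continuity, if the direction parameters $\mu_2$ and $\mu_1/\mu_2$ are large enough. If the ratios have a common limit in such an interval and $\mu_1,\mu_2$ are large, an explicit number $g<1$ decides the outcome. For $g<0$ every run terminates. For $g>0$ some problems have infinite runs, and every infinite run has error $g^{k^2/2+o(k^2)}$.

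With the published parameters, both behaviors occur on open sets of starting points of a standard benchmark, and deleting the third term can destroy termination. For general convex constraints, a scalar Jacobian in the same range and large $\mu_1,\mu_2$, acute vertices give termination and right-angled vertices give at least superlinear convergence.

**Keywords:** constrained monotone equations; conjugate gradient projection method; over-relaxation; finite termination; superlinear convergence

## 1. Introduction

Conjugate gradient projection (CGP) methods are designed for large systems

$$F(a)=0,\qquad a\in\Gamma, \tag{1.1}$$

where $F$ is continuous and monotone and $\Gamma\subseteq\mathbb R^n$ is closed and convex. They combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [2], in the constrained form of Wang et al. [3]. Li et al. [1] proved asymptotic convergence of one such method, TTRMIL, without Lipschitz continuity. Hamiss et al. [4] give a more recent result of the same kind.

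The experiments in [1] show something that these theorems do not explain. In Problems 1, 2 and 4 of that paper, the solution is the vertex of $\mathbb R^n_+$. Although the tolerance is $10^{-6}$, TTRMIL reports residual zero in 117 of the 120 runs, after at most seven iterations. The related two-term method never reports zero on these problems from five of the eight starting points. Does TTRMIL really terminate, and does its third term play a part?

Known results on finite termination fall mainly into two classes.

The first class requires a nondegenerate or weakly sharp solution, as in Rockafellar [5], Burke and Moré [6], Marcotte and Zhu [7] and Al-Homidan et al. [8]. For a unique solution $a_*$, weak sharpness says that $-F(a_*)$ is interior to the normal cone of $\Gamma$ at $a_*$. In (1.1) this is impossible unless $\Gamma$ is a point.

The second class uses over-relaxation to reach a target set with nonempty interior. This idea is due to Motzkin and Schoenberg [9]. Goffin [10] related it to the obtuseness of the target, and Bauschke et al. [11] and Kolobov et al. [12] developed constrained versions. In our setting the zero set of $F$ is a single point.

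Degenerate constraints can also be detected by adding an identification test, as in Facchinei et al. [13], but TTRMIL contains no such test.

We borrow the idea of overshooting from [9, 10], with the normal cone in the role of the target. The new difficulty is the memory of the search direction: its second term makes coordinates positive again after the projection has set them to zero. We show that the third term of [1] opposes this effect, and we compute the balance between the two. To our knowledge, neither the resulting termination theorems nor the exact rate has been obtained before.

Section 2 recalls the search direction. Section 3 proves termination and the rate on the orthant. Section 4 shows that the threshold is sharp and treats a benchmark with the published parameters. Section 5 considers general convex constraints, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $T_\Gamma$ is the projection onto $\Gamma$. Vector inequalities and the positive part $[\cdot]_+$ are taken componentwise, and $a_{k,i}$ is the $i$th coordinate of $a_k$.

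## 2. The search direction

Write $F_k=F(a_k)$ and $w_k=F_{k+1}-F_k$. The direction of [1] is

$$d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+\beta_{k+1}d_k-\gamma_{k+1}w_k, \tag{2.1}$$

where $\mu_1,\mu_2>1$ and

$$\beta_{k+1}=\frac{\min\{|F_{k+1}^{\mathrm T}w_k|,\|F_{k+1}\|^2\}}{\mu_1(\|F_{k+1}\|^2+\|d_k\|^2)+\|d_k\|^2},\qquad 
\gamma_{k+1}=\frac{-F_{k+1}^{\mathrm T}d_k}{\mu_2(\|w_k\|^2+\|d_k\|^2)+\|d_k\|^2}. \tag{2.2}$$

The coefficient $\beta_k$ is the modification by Xia and Wang [15] of the RMIL coefficient [14], and $-\gamma_k$ is the scale coefficient $\theta_k$ of [1]. We allow $\mu_2=\infty$, which means that the third term is deleted. Put $e_k=d_k+F_k$.

**Lemma 1.** *We have $e_0=0$ and*

$$\|e_k\|\le\Big(\frac1{2\mu_1}+\frac1{2\mu_2}\Big)\|F_k\|, \tag{2.3}$$

$$e_{k+1}=\beta_{k+1}e_k-(\beta_{k+1}-\gamma_{k+1})F_k-\gamma_{k+1}F_{k+1}. \tag{2.4}$$

*Proof.* As observed in [1], the denominators in (2.2) are at least $2\mu_1\|F_{k+1}\|\|d_k\|$ and $2\mu_2\|w_k\|\|d_k\|$. This gives (2.3). Substituting $d_k=e_k-F_k$ in (2.1) gives (2.4). □

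## 3. Algorithmic framework and convergence analysis

We study TTRMIL with tolerance zero.

**Algorithm 1.** Choose $a_0\in\Gamma$, $l\in(0,2)$, $\kappa,\xi>0$ and $\rho\in(0,1)$. For $k=0,1,\dots$:

1. Stop if $F_k=0$. Otherwise compute $d_k$ by (2.1).
2. Let $t_k$ be the largest $t$ in the grid $\{\xi,\xi\rho,\xi\rho^2,\dots\}$ such that
$$-F(a_k+td_k)^{\mathrm T}d_k\ge\kappa t\|F(a_k+td_k)\|\,\|d_k\|^2. \tag{3.1}$$
3. Put $b_k=a_k+t_kd_k$. Stop if $b_k\in\Gamma$ and $F(b_k)=0$.
4. Set
$$a_{k+1}=T_\Gamma[a_k-s_kF(b_k)],\qquad s_k=l\,\frac{F(b_k)^{\mathrm T}(a_k-b_k)}{\|F(b_k)\|^2}. \tag{3.2}$$

A run *terminates* if it stops, and is *infinite* otherwise. We place the solution at the origin. Assumption (H1) below is always in force, and the other two are used where stated.

**(H1)** $F$ is continuous and monotone on $\mathbb R^n$, $0\in\Gamma$, and $F(0)=0$.

**(H2)** $\Gamma=\mathbb R^n_+$, and near the origin $F(x)=\Lambda(x)x$, where $\Lambda(x)=\operatorname{diag}(\lambda_i(x))$ and $0<m\le\lambda_i(x)\le M$.

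**(H3)** (H2) holds, and $\Lambda(x)\to\lambda I$ as $x\to0$.

Neither (H2) nor (H3) implies Lipschitz continuity near the origin. A separable system $F(x)_i=f_i(x_i)$ on the orthant satisfies (H3) whenever $f_i(0)=0$ and $f_i'(0)=\lambda>0$.

**Lemma 2.** *Suppose that $F(x)^{\mathrm T}x>0$ for all small $x\ne0$. Then the origin is the only zero of $F$, Algorithm 1 is well defined, $\|a_{k+1}\|\le\|a_k\|$, and every infinite run converges to $0$.*

*Proof.* For $x\neq0$ and small $\epsilon>0$, monotonicity gives $F(x)^{\mathrm T}x\ge F(\epsilon x)^{\mathrm T}x>0$. By [1, Lemmas 2 and 3 and Theorem 1], the line search is finite, the distance to a solution does not increase, and $\liminf\|F_k\|=0$ on an infinite run. Those proofs use only consequences of (2.3), so they also cover $\mu_2=\infty$. Thus $0$ is a cluster point, and hence the limit. □

The hypothesis of Lemma 2 holds in every theorem below.

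**Remark 1.** Under this hypothesis, (3.2) can reach the solution only if $l>1$. Indeed, $a_{k+1}=0$ implies $\|a_k\|^2\le s_kF(b_k)^{\mathrm T}a_k$. Since $0<F(b_k)^{\mathrm T}(a_k-b_k)<F(b_k)^{\mathrm T}a_k$, the right side is less than $l\|a_k\|^2$.

Call $[m,M]$ *admissible* if some grid step $\bar t=\xi\rho^j$ satisfies

$$1/l<\bar tm\le\bar tM<1,\qquad\text{and}\qquad \bar tm>\rho\ \text{ if } j\ge1. \tag{3.3}$$

A number $\lambda$ is admissible if $[\lambda,\lambda]$ is, and then we write $\tau=\bar t\lambda$. If $l\rho\ge1$, every $\lambda>1/(l\xi)$ is admissible, apart from the numbers $1/(\xi\rho^j)$. The parameters used in [1] have $l\rho=1.036$.

Multiplying $F$ by $\bar t$ and dividing $\xi$ by $\bar t$ does not change $a_k,b_k,\beta_k,\gamma_k$. **In the lemmas and proofs we therefore take $\bar t=1$**, so that $1/2<1/l<m\le M<1$. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $l,m,M$, or on $l,\tau$. They do not depend on $n,\mu_1,\mu_2$.

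**Lemma 3.** *Let $1/l<m\le M<1$, and let $\eta>0$ be small enough in terms of $l,\rho,m,M$. Suppose that*

$$\|F(x)-\Lambda(x)x\|\le\eta\|x\|\qquad(\|x\|\le r),$$

*where $\Lambda(x)$ is diagonal with entries in $[m,M]$. Let $0<\|a_k\|\le r$ and $\|e_k\|\le\eta\|a_k\|$.*

*(i) If $t_k=1$, then $0<\|b_k\|\le\|a_k\|$. Moreover, with $p=\Lambda(b_k)(I-\Lambda(a_k))a_k$,*

$$F(b_k)=p+O(\eta)\|a_k\|,\qquad s_k=l\,\frac{p^{\mathrm T}\Lambda(a_k)a_k}{\|p\|^2}+O(\eta). \tag{3.4}$$

*(ii) There is $r_0>0$ such that, if $\|a_k\|\le r_0$, the step $1$ satisfies (3.1). If also $m>\rho$, no grid step $t\ge1/\rho$ satisfies (3.1). In particular, $t_k=1$ under (3.3).*

*Proof.* Let $t\ge1$ and $b=a_k+td_k$, and write $\Lambda=\Lambda(a_k)$. Then

$$d_k=-\Lambda a_k+O(\eta)\|a_k\|,\qquad b=(I-t\Lambda)a_k+O(\eta t)\|a_k\|.$$

For $t=1$ this gives $0<\|b\|\le\|a_k\|$. Whenever $\|b\|\le r$, we also have

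$$F(b)=\Lambda(b)(I-t\Lambda)a_k+O(\eta t)\|a_k\|.$$

Since $\|p\|\ge m(1-M)\|a_k\|$, part (i) follows.

For small $r_0$, all trial points lie in the ball of radius $r$, and

$$-F(b)^{\mathrm T}d_k=a_k^{\mathrm T}\Lambda\Lambda(b)(I-t\Lambda)a_k+O(\eta t)\|a_k\|^2.$$

For $t=1$, the main term is at least $m^2(1-M)\|a_k\|^2$, while the right side of (3.1) is $O(\kappa\|a_k\|^3)$. For $t\ge1/\rho$ and $m>\rho$, the main term is at most $-m^2t(m-\rho)\|a_k\|^2$. This proves (ii). □

**Theorem 1.** *Suppose that (H2) holds with $[m,M]$ admissible. There is $\mu_0$, depending only on $l,\rho,\bar tm,\bar tM$, such that every run terminates whenever*

$$\mu_0\le\mu_2<\infty,\qquad \mu_1\ge\frac{80\,\mu_2}{1-\bar tM}.$$

*Moreover, there is a neighborhood of the origin such that at most $n+1$ updates follow the first iterate in it.*

*Proof.* Take $\mu_0=1/\eta$ with $\eta$ small. By (2.3) and Lemma 2, once $\|a_k\|\le r_0$, Lemma 3 applies with $t_k=1$ at that iteration and all later ones. We consider only such iterations.

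The vector $p$ in (3.4) is nonnegative and has the same support as $a_k$. On this support,

$$\frac m{1-m}\le\frac{\lambda_i(a_k)a_{k,i}}{p_i}\le\frac1{m(1-M)}.$$

Since $lm>1$, $m>1/2$ and $l<2$, formula (3.4) gives, for small $\eta$,

$$1/m\le s_k\le S:=4/(1-M). \tag{3.5}$$

*Step 1: each update sets a positive coordinate to zero.* By (3.4),

$$
\begin{aligned}
p^{\mathrm T}(a_k-s_kF(b_k))&=p^{\mathrm T}a_k-l\,p^{\mathrm T}\Lambda(a_k)a_k+O(\eta)\|a_k\|^2\\
&\le\big(-(lm-1)m(1-M)+O(\eta)\big)\|a_k\|^2<0.
\end{aligned}
$$

Hence some $i$ has $a_{k,i}>0$ and $a_{k+1,i}=0$.

*Step 2: zero coordinates of $a_{k+1}$ remain zero.* Assume that $a_{k+1}\ne0$. The update reads

$$a_{k+1,i}=\big[a_{k,i}-s_k\lambda_i(b_k)(a_{k,i}+d_{k,i})\big]_+. \tag{3.6}$$

If $a_{k+1,i}>0$, then (3.5) gives $-d_{k,i}\ge a_{k+1,i}/S\ge F_{k+1,i}/S$. Therefore

$$-F_{k+1}^{\mathrm T}d_k\ge\|F_{k+1}\|^2/S.$$

Since $F_k,F_{k+1}\ge0$ and $\|d_k\|\ge\|a_k\|/2$, we have $\|w_k\|^2\le2\|a_k\|^2\le8\|d_k\|^2$. Using $\mu_1\ge20S\mu_2$, we obtain

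$$\gamma_{k+1}\ge\frac{\|F_{k+1}\|^2}{10S\mu_2\|d_k\|^2}\ge\frac{2\|F_{k+1}\|^2}{\mu_1\|d_k\|^2}\ge2\beta_{k+1}.$$

Now let $a_{k+1,i}=0$. Then (3.6) forces $d_{k,i}\ge-a_{k,i}$, so

$$d_{k+1,i}=\beta_{k+1}d_{k,i}+\gamma_{k+1}F_{k,i}\ge(m\gamma_{k+1}-\beta_{k+1})a_{k,i}\ge0.$$

By (3.6) at the next iteration, $a_{k+2,i}=0$.

Thus, after the first update, the support decreases strictly at every update. This gives the bound $n+1$. An infinite run would enter the neighborhood by Lemma 2, so none exists. □

Theorem 1 requires the third term to dominate the second. Under (H3) we can determine how much dominance is needed. Define

$$P=l\tau-1,\qquad Q=\frac{l\tau}{1-\tau},\qquad 
\boxed{\,g=\frac{l\tau^2}{(1-\tau)(\mu_1+1)}-\frac1{2\mu_2+1}\,} \tag{3.7}$$

and $g_+=\max\{g,0\}$. We also write

$$h_k=[-e_k]_+,\qquad \nu_k=\frac{\|h_k\|}{\|a_k\|},\qquad \varepsilon_k=\frac{\|a_{k+1}\|}{\|a_k\|},\qquad \chi_k=\frac{a_{k+1}^{\mathrm T}a_k}{\|a_{k+1}\|^2}.$$

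Call iteration $k$ *$\eta$-regular* if $a_k\ne0$, $t_k=1$, $\|e_k\|\le\eta\|a_k\|$, and the representation in (H3) holds with $|\lambda_i(x)-\tau|\le\eta$ for all $i$ and all $\|x\|\le\|a_k\|$.

**Lemma 4.** *Suppose that (H3) holds with normalized slope $\tau\in(1/l,1)$. Let iteration $k$ be $\eta$-regular, with $\eta$ small. Then*

$$a_{k+1,i}=[-P_ia_{k,i}-Q_ie_{k,i}]_+,\qquad P_i=P+O(\eta),\quad Q_i=Q+O(\eta). \tag{3.8}$$

*If $a_{k+1}\ne0$, there is $\vartheta_k\in[0,1]$ with $\vartheta_k=1-O(\chi_k)$ such that*

$$\beta_{k+1}=(1+O(\eta))\frac{\vartheta_k\varepsilon_k^2}{\mu_1+1},\qquad 
\gamma_{k+1}=(1+O(\eta))\frac{(1+(P+\tau Q)\chi_k)\,\varepsilon_k^2}{\tau Q(2\mu_2+1)}. \tag{3.9}$$

*In that case $\beta_{k+1}+\gamma_{k+1}=O(\varepsilon_k\nu_k)$, and*

$$\varepsilon_k\le(Q+O(\eta))\nu_k,\qquad 
\nu_{k+1}\le(g_++O(\eta))\frac{\varepsilon_k}Q,\qquad 
\|e_{k+1}\|=O(\nu_k)\|a_{k+1}\|. \tag{3.10}$$

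*Proof.* Lemma 3(i), applied with the constant matrix $\tau I$, gives $s_k=l/(1-\tau)+O(\eta)$. Hence (3.6) gives (3.8), with

$$Q_i=s_k\lambda_i(b_k),\qquad P_i=Q_i(1-\lambda_i(a_k))-1.$$

On the support $K$ of $a_{k+1}$, we have

$$a_{k+1,i}+P_ia_{k,i}=Q_ih_{k,i}. \tag{3.11}$$

This proves the first bound in (3.10), and also

$$\|(a_k)_K\|=O(\nu_k)\|a_k\|,\qquad \varepsilon_k\chi_k=O(\nu_k). \tag{3.12}$$

In particular $\varepsilon_k=O(\eta)$, so both $\|d_k\|$ and $\|w_k\|$ equal $(1+O(\eta))\tau\|a_k\|$. Up to factors $1+O(\eta)$, the denominators in (2.2) are therefore $(\mu_1+1)\tau^2\|a_k\|^2$ and $(2\mu_2+1)\tau^2\|a_k\|^2$.

Since $F_{k+1}^{\mathrm T}w_k=(1-O(\chi_k))\|F_{k+1}\|^2$, the formula for $\beta_{k+1}$ follows. For $i\in K$, equation (3.11) gives

$$-d_{k,i}=F_{k,i}+h_{k,i}=\frac{a_{k+1,i}+(P_i+\lambda_i(a_k)Q_i)a_{k,i}}{Q_i}.$$

Multiplying by $F_{k+1,i}$ and summing over $K$ gives the formula for $\gamma_{k+1}$.

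By (3.9) and (3.12), both coefficients are $O(\varepsilon_k\nu_k)$. The last bound in (3.10) then follows from (2.4). The same recursion gives

$$h_{k+1}\le\beta_{k+1}h_k+[\beta_{k+1}-\gamma_{k+1}]_+F_k+\gamma_{k+1}F_{k+1}. \tag{3.13}$$

After division by $\|a_{k+1}\|$, the first and last terms have norm $O(\eta\varepsilon_k)$. Moreover, (3.9) implies

$$\tau Q(\beta_{k+1}-\gamma_{k+1})\le(g+O(\eta))\varepsilon_k^2.$$

This proves the middle bound in (3.10). □

**Theorem 2.** *Suppose that (H3) holds with $\lambda$ admissible, and that $g<1$. There are $\eta,r_0>0$ such that the following hold for any run that has, at some index $k$,*

$$\|a_k\|\le r_0,\qquad \|d_k+F_k\|\le\eta\|F_k\|. \tag{3.14}$$

*(i) If $g<0$, the run terminates.*

*(ii) If $0\le g<1$, the run either terminates or satisfies*

$$\lim_{k\to\infty}\frac{\|a_{k+2}\|\,\|a_k\|}{\|a_{k+1}\|^2}=g. \tag{3.15}$$

*For $g>0$, (3.15) implies $\|a_k\|=g^{k^2/2+o(k^2)}$.*

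*Furthermore, there is $\mu_0=\mu_0(l,\rho,\tau)$ such that, if $\mu_1,\mu_2\ge\mu_0$, then $g<1$ and (i) and (ii) hold for every run.*

*Proof.* Consider an infinite run satisfying (3.14).

*Step 1: the memory terms become negligible.* Choose $\eta_1$ so small that Lemmas 3 and 4 apply and (3.10) gives

$$\nu_{k+1}\le\tfrac12(1+g_+)\nu_k,\qquad \|e_{k+1}\|\le C\nu_k\|a_{k+1}\|$$

at every $\eta_1$-regular iteration, with $C\ge1$. Take $\eta=\eta_1/C$ and $r_0$ small. By induction and Lemma 3(ii), every iteration from the index in (3.14) onward is $\eta_1$-regular, with $\nu_k\le\eta$ and $\nu_k\to0$.

Consequently $\|e_k\|/\|a_k\|$, $\varepsilon_k$, $\beta_k$ and $\gamma_k$ tend to zero, and the terms $O(\eta)$ in Lemma 4 become $o(1)$. From now on $k$ is large.

*Step 2: the case $g<0$.* By (3.9), there is $\zeta\in(0,P/(2Q))$ such that $\gamma_{k+1}\ge(1+\zeta)\beta_{k+1}$. Put

$$J_k=\{i:-e_{k,i}>\zeta F_{k,i}\}.$$

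By (3.11), the support of $a_{k+1}$ lies in $J_k$. If $i\in J_{k+1}$, then (2.4) gives

$$0\le(\zeta-\gamma_{k+1})F_{k+1,i}<\beta_{k+1}(-e_{k,i}-\zeta F_{k,i}). \tag{3.16}$$

Hence $J_{k+1}\subseteq J_k$, and these finite sets are eventually constant. Then (3.16) holds on the whole support of $a_{k+1}$, so

$$\varepsilon_k\|a_k\|=\|a_{k+1}\|=O(\zeta^{-1}\beta_{k+1}\|h_k\|)=O(\zeta^{-1}\varepsilon_k^2\|a_k\|).$$

This contradicts $0<\varepsilon_k\to0$ and proves (i).

*Step 3: $\chi_k\to0$.* Let $I_k=\{i:a_{k,i}>0,\ a_{k+1,i}>0\}$, and take $i\in I_{k+1}$. Equation (3.11), at iterations $k+1$ and $k$, gives

$$a_{k+1,i}=O(h_{k+1,i}),\qquad h_{k,i}=O(a_{k,i}+a_{k+1,i}).$$

Inserting these bounds in (3.13) yields $a_{k+1,i}\le O(\beta_{k+1})a_{k,i}+o(1)a_{k+1,i}$. Therefore

$$0<a_{k+1,i}\le O(\varepsilon_k^2)\,a_{k,i}\qquad(i\in I_{k+1}).$$

In particular $I_{k+1}\subseteq I_k$, so these sets are also eventually constant. By (3.12),

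$$a_{k+1}^{\mathrm T}a_k\le O(\varepsilon_k^2)\|(a_k)_{I_k}\|^2=O(\nu_k^2)\|a_{k+1}\|^2.$$

Thus $\chi_k\to0$.

*Step 4: the rate.* Let $g\ge0$. By (3.10), $\varepsilon_{k+1}\le(g+o(1))\varepsilon_k$. For the reverse inequality, Step 3 and (3.9) give

$$\tau Q(\beta_{k+1}-\gamma_{k+1})=(g+o(1))\varepsilon_k^2.$$

Let $N=\{i:a_{k+1,i}=0\}$. For $i\in N$, equations (3.8) and (2.4) give

$$a_{k+2,i}=(Q+o(1))\big[(\beta_{k+1}-\gamma_{k+1})F_{k,i}-\beta_{k+1}e_{k,i}\big]_+.$$

By (3.12), $\|(F_k)_N\|=(\tau+o(1))\|a_k\|$. Also $\beta_{k+1}\|e_k\|=o(\varepsilon_k^2)\|a_k\|$. Hence

$$\|a_{k+2}\|\ge(g-o(1))\varepsilon_k^2\|a_k\|.$$

Thus $\varepsilon_{k+1}/\varepsilon_k\to g$, which is (3.15). For $g>0$, taking logarithms and summing twice gives the stated rate.

Finally, $g\le1/2$ for large $\mu_1$, and then $\eta$ can be chosen independently of $\mu_1,\mu_2$. If also $\mu_1,\mu_2\ge1/\eta$, every infinite run satisfies (3.14), by (2.3) and Lemma 2. □

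## 4. Sharpness and a benchmark problem

Infinite runs arise when two groups of coordinates vanish in turn. Call iteration $k$ *$\eta$-alternating* if:

- $a_k$ has both positive and zero coordinates, and $\|e_k\|\le\eta\|a_k\|$;
- $e_{k,i}<0$ whenever $a_{k,i}=0$;
- $-\eta a_{k,i}\le e_{k,i}\le0$ whenever $a_{k,i}>0$.

**Lemma 5.** *In the setting of Lemma 4, let $0<g<1$, and let $\eta$ be small enough in terms of $l,\tau,g$. If iteration $k$ is $\eta$-regular and $\eta$-alternating, then iteration $k+1$ is $\eta$-alternating.*

*Proof.* By (3.8), the positive coordinates of $a_k$ become zero, and its zero coordinates become $Q_ih_{k,i}>0$. Hence $\chi_k=0$, and (3.9) gives $\beta_{k+1}>\gamma_{k+1}\ge0$.

By (2.4), $e_{k+1}\le0$, with strict inequality on the support of $a_k$. On the support of $a_{k+1}$,

$$-e_{k+1,i}=\beta_{k+1}h_{k,i}+\gamma_{k+1}F_{k+1,i}=O(\eta^2)a_{k+1,i}.$$

Finally, (3.10) gives $\|e_{k+1}\|/\|a_{k+1}\|=\nu_{k+1}\le\nu_k\le\eta$. □

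**Theorem 3.** *Let $\lambda$ be admissible and $0<g<1$. There is a smooth strongly monotone map on $\mathbb R^2$, equal to $\lambda x$ near the origin, for which Algorithm 1 has an infinite run on $\Gamma=\mathbb R^2_+$.*

*Consequently, if $\mu_1,\mu_2\ge\mu_0$ as in Theorem 2 and $g\ne0$, then all runs on all problems satisfying (H3) with slope $\lambda$ terminate if and only if $g<0$.*

*Proof.* Choose $A>0$ with $\kappa\tau A<1$. Let $\psi$ be smooth, compactly supported in the strip $0<x_1<A$, and equal to $1$ at $((1-\tau)A,0)$. Put

$$F(x)=\tau x-\zeta\,(0,\psi(x)),\qquad a_0=(A,0).$$

This map is strongly monotone for small $\zeta>0$. At the first iteration, any grid step larger than $1$ makes the left side of (3.1) negative. The step $1$ is accepted for small $\zeta$, because $\kappa\tau A<1$.

As $\zeta\to0$, we have $s_0\to l/(1-\tau)$. Since $l\tau>1$, it follows that $a_1=(0,s_0\zeta)$. Then $\gamma_1=0$ and $e_1=(-\beta_1\tau A,0)$, where $\beta_1$ is positive and of order $\zeta^2$.

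For small $\zeta$, iteration $1$ is therefore $\eta$-alternating. By Lemmas 3 and 5, it and all later iterations are $\eta$-regular and $\eta$-alternating. Hence the run is infinite. The last assertion follows from Theorem 2. □

We now take the parameters published in [1]:

$$l=1.4,\quad \kappa=10^{-4},\quad \xi=1,\quad \rho=0.74,\quad \mu_1=2,\quad \mu_2=4. \tag{4.1}$$

Problem 2 of [1] is $F(x)_i=f(x_i)$ on $\mathbb R^n_+$, with $f(u)=\exp(u)-1$. Here $\bar t=\tau=\rho$, which is on the boundary of (3.3). Lemmas 4 and 5 still apply, but we must check directly that the unit trial step is rejected.

**Theorem 4.** *Consider this problem with parameters (4.1) and any $n\ge2$. There are nonempty open sets $U,V\subset\mathbb R^n_+$ with the following properties.*

*(i) Every run from $U$ terminates with $a_2=0$. If the third term is deleted, every run from $U$ is infinite and satisfies (3.15) with $g=0.9828\ldots$*

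*(ii) With the third term present, every run from $V$ is infinite and satisfies (3.15) with $g=0.8717\ldots$*

*Proof.* We use the original, unnormalized steps.

*Step 1: the first iteration.* Fix $\sigma\in\{1/2,3/4\}$. For $A\in[16,18]$, the equation

$$1.4(A-B)=\sigma f(B)$$

has a unique root $B$. It is continuous in $A$, and evaluation at $3$ and $4$ shows that $3<B<4$. Put $T(A)=(A-B)/f(A)$. Then

$$0<T(A)<10^{-5},\qquad \frac{T(18)}{T(16)}<\frac{15}{12\exp(2)}<\rho.$$

We can therefore fix $A$ so that $T=T(A)$ is a power of $\rho$.

Start from $(A,0,\dots,0)$. Since $A-B>\rho A$, every grid step larger than $T$ gives a negative first coordinate and a negative left side in (3.1). The step $T$ satisfies (3.1) strictly, since $\kappa(A-B)<1$. Moreover, $s_0=\sigma$ and

$$A-s_0f(B)=A-1.4(A-B)<0.$$

These strict inequalities persist for starting points

$$a_0=(A',x),\qquad |A'-A|<\iota,\quad x\in(\iota,2\iota)^{n-1}, \tag{4.2}$$

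when $\iota$ is small. The following estimates hold uniformly on (4.2) as $\iota\to0$, with $n$ and $A$ fixed. With $q=1-\sigma(1-T)$, we have $a_1=(0,qx+o(\iota))$. Hence

$$\beta_1=\Big(\frac{\min\{q,1-q\}}3+o(1)\Big)\frac{q\|x\|^2}{f(A)^2},\qquad 
\gamma_1=\Big(\frac19+o(1)\Big)\frac{q\|x\|^2}{f(A)^2}.$$

By (2.4),

$$e_1=-(\beta_1-\gamma_1)F_0-\gamma_1F_1,\qquad e_{1,1}=O(\iota^2),\qquad e_{1,i}=O(\iota^3)\quad(i\ge2). \tag{4.3}$$

Let $U$ and $V$ be the sets (4.2) for $\sigma=3/4$ and $\sigma=1/2$, respectively. The corresponding values of $q$ are within $10^{-5}$ of $1/4$ and $1/2$. For small $\iota$, we thus have $0<\beta_1<\gamma_1$ on $U$ and $\beta_1>\gamma_1>0$ on $V$.

*Step 2: termination on $U$.* Here $d_{1,1}=e_{1,1}>0$. The trial point $a_1+d_1$ has a positive first coordinate. Its other coordinates equal $-a_{1,i}^2/2+O(\iota^3)<0$, and $d_{1,i}<0$ for these $i$. Hence $F(a_1+d_1)^{\mathrm T}d_1>0$, and the unit step is rejected. Lemma 3(ii) shows that the step $\rho$ is accepted. Then (3.8) and (4.3) give $a_2=0$.

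*Step 3: infinite runs.* On $V$, and also on $U$ when the third term is deleted, we have $\beta_1>\gamma_1\ge0$. By (4.3), iteration $1$ is $\eta$-alternating for small $\iota$.

At an alternating iteration, both $d_k$ and $a_k+d_k=a_k-F_k+e_k$ are strictly negative, because $f(u)>u$ for $u>0$. So the unit step is rejected, and the step $\rho$ is accepted by Lemma 3(ii). With $\tau=0.74$, formula (3.7) gives the two stated values of $g$, both in $(0,1)$.

Lemma 5 now shows inductively that all later iterations are regular and alternating. The proof of Theorem 2 used the last condition of (3.3) only to identify the accepted step, so it yields (3.15). □

**Remark 2.** Restarts remove these infinite runs. Suppose that $d_k$ is reset to $-F_k$ at an infinite set of indices. Estimate (2.3), and hence Lemma 2, remains valid. At a reset close to the origin, (3.8) with $e_k=0$ gives $a_{k+1}=0$. Thus every run terminates under (H3) with admissible $\lambda$, for all $\mu_1,\mu_2>1$. The same holds in the setting of Theorem 4, since $f(u)>u$ for $u>0$ makes the unit step fail at a reset.

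## 5. General convex constraints

We now drop the coordinate structure. For a closed convex set $\Gamma\ne\{0\}$ and a number $\lambda>0$, define

$$\omega=\inf_{x,y\in\Gamma\setminus\{0\}}\frac{x^{\mathrm T}y}{\|x\|\|y\|},\qquad 
\Delta=\limsup_{x\to0}\frac{\|F(x)-\lambda x\|}{\lambda\|x\|}.$$

Thus $\omega$ is the cosine of the opening angle of $\Gamma$ at the solution. Orthants, Lorentz cones and positive semidefinite cones of dimension at least two have $\omega=0$. The condition $\Delta=0$ means that $F'(0)=\lambda I$.

**Theorem 5.** *Let $\lambda$ be admissible. There are $\mu_0,\Delta_0,C>0$, depending only on $l,\rho,\tau$, such that, if $\mu_1,\mu_2\ge\mu_0$, $\Delta<\Delta_0$ and $\omega\ge0$, every infinite run satisfies*

$$\omega+\limsup_{k\to\infty}\frac{\|a_{k+1}\|}{\|a_k\|}\le C\Delta. \tag{5.1}$$

*Under these conditions, every run terminates if $\omega>C\Delta$. If $\omega=\Delta=0$, every run terminates or converges Q-superlinearly.*

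*Proof.* Take $\Delta_0=\eta$ and $\mu_0=1/\eta$, with $\eta$ small, and fix $\delta\in(\Delta,\eta)$. Let $k$ be large and put $y_k=a_k/\|a_k\|$. By Lemma 3, $t_k=1$ and $s_k=l/(1-\tau)+O(\eta)$. Therefore

$$z_k:=a_k-s_kF(b_k)=-\widehat P_ka_k-\widehat Q_ke_k+O(\delta)\|a_k\|, \tag{5.2}$$

where $\widehat P_k=s_k\tau(1-\tau)-1\ge P/2$ and $\widehat Q_k=s_k\tau\in[Q/2,2Q]$.

Since $0\in\Gamma$, the projection satisfies $\|a_{k+1}\|^2\le a_{k+1}^{\mathrm T}z_k$. With $\pi_k=-y_{k+1}^{\mathrm T}e_k/\|a_k\|$, this gives

$$\varepsilon_k+\tfrac12P\omega\le\widehat Q_k\pi_k+O(\delta). \tag{5.3}$$

In particular $\pi_k\ge-O(\delta)$. Now

$$-F_{k+1}^{\mathrm T}d_k=\tau\|a_{k+1}\|\|a_k\|\big(\tau y_{k+1}^{\mathrm T}y_k+\pi_k+O(\delta)\big),$$

and $\|d_k\|\ge\|a_k\|/2$. Hence (2.2) yields

$$\gamma_{k+1}\ge-O(\delta)\varepsilon_k,\qquad |\gamma_{k+1}|=O(\eta\varepsilon_k),\qquad \beta_{k+1}=O(\eta\varepsilon_k^2).$$

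Using $e_{k+1}=\beta_{k+1}d_k+\gamma_{k+1}(F_k-F_{k+1})$ and $y_{k+2}^{\mathrm T}y_k\ge0$, we obtain

$$\pi_{k+1}=O(\eta\varepsilon_k)-\frac{\gamma_{k+1}}{\varepsilon_k}\big(\tau y_{k+2}^{\mathrm T}y_k+O(\delta)\big)\le O(\eta\varepsilon_k)+O(\delta).$$

For small $\eta$, inequality (5.3) at $k+1$ therefore gives

$$\varepsilon_{k+1}+\tfrac12P\omega\le\tfrac12\varepsilon_k+O(\delta).$$

Since $\varepsilon_k\le1$, taking upper limits and letting $\delta\downarrow\Delta$ proves (5.1). □

For cones, the right angle is the exact limit of superlinear convergence. The proof uses a pair of vectors attaining the maximal angle, as studied by Iusem and Seeger [16].

**Theorem 6.** *Let $\Gamma$ be a closed convex cone with $\omega<0$, and let $F(x)=\lambda x$ with $\lambda$ admissible. If $\mu_1,\mu_2$ are large enough in terms of $l,\rho,\tau,\omega$, there is an infinite run with*

$$\|a_{k+1}\|\ge\tfrac12(l\tau-1)|\omega|\,\|a_k\|\qquad\text{for all }k.$$

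*Proof.* Choose unit vectors $u,v\in\Gamma$ with $u^{\mathrm T}v=\omega$. For $x\in\Gamma$,

$$\|x+u\|^2\ge\|x\|^2+2\omega\|x\|+1\ge1-\omega^2,$$

with equality at $x=|\omega|v$. Thus $T_\Gamma[-u]=|\omega|v$, and $\omega v-u$ is normal to $\Gamma$ along the ray through $v$. Hence

$$T_\Gamma[\alpha v+\alpha'(\omega v-u)]=\alpha v\qquad(\alpha,\alpha'\ge0).$$

Every vector of $\operatorname{span}\{u,v\}$ close enough to $-Pu$ has the form $\alpha v+\alpha'(\omega v-u)$ with $\alpha\ge P|\omega|/2$ and $\alpha'\ge0$. The same statements hold with $u$ and $v$ interchanged.

Start at a small positive multiple of $u$, and let $\mu_1,\mu_2\ge1/\eta$. By Lemma 3,

$$a_k-s_kF(b_k)=-Pa_k+O(\eta)\|a_k\|.$$

For small $\eta$, induction shows that the directions stay in $\operatorname{span}\{u,v\}$ and that the iterates alternate between the two rays, with the stated lower bound. □

## 6. Conclusions

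TTRMIL can terminate at a vertex even though the solution is isolated and completely degenerate. Over-relaxation sends coordinates to zero, the second term of the direction revives them, and the third term can prevent this. Under (H3), with an admissible slope and large $\mu_1,\mu_2$, the balance is given by the number $g$ in (3.7). A negative value guarantees termination, and a positive value gives the exact rate of every infinite run.

The results have limits. The theorems for arbitrary starting points need large direction parameters and a well-conditioned map near the solution. In Theorem 1, for example, $M/m<l<2$. They do not predict individual entries of the tables in [1]. Indeed, Theorem 4 shows that with the published parameters termination depends on the starting point. Termination at $g=0$ and the behavior for $g\ge1$ are not settled here.

These results also bear on benchmarking. When the solution is a vertex, low iteration counts can come from the interaction of relaxation with the constraint, and need not carry over to other solutions.
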